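# The Privacy–Delay Exponent of Timing Side Channels in Schedulers with Many Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user of a shared server can learn about the traffic of other users from the delays of his own jobs. We study how small this leakage can be made, over all causal schedulers, when the mean delay is at most $\Delta$. The model has $N$ users, unit-size jobs, and independent Bernoulli arrivals with a common known rate $\lambda$ and total load $\rho=N\lambda<1$. Leakage is mutual information per slot.

For fixed $\rho$ and $\ln N\ll\Delta\ll N$, the least leakage to an adaptive attacker is $\exp(-(\mathcal E(\rho)+o(1))\Delta)$, with an explicit exponent $\mathcal E(\rho)$. The exponent is unchanged if the attacker controls $o(\Delta/\ln N)$ users. In the same range, every deterministic scheduler leaks $\Omega(1/N)$. For every $N$, the least leakage is zero exactly when $\Delta$ is at least the delay of TDMA. For fixed $N$, one attacker and $\lambda\to0$, it is $\Theta(\lambda^{k+1})$ when $(k-1)/2<\Delta<k/2$ and $1\le k<N$. For two users we also find the leading constant.

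## I. Introduction

Sharing a queue creates a timing side channel. The waiting time of a job depends on the other jobs present, so its owner learns something about them. Time division multiple access (TDMA) closes the channel, but its delay grows linearly with the number of users. At a fixed load, the delay of a work-conserving scheduler stays bounded however many users there are.

Gong and Kiyavash [1] measured this channel by mutual information and studied deterministic work-conserving schedulers with two users. They left open what can be gained by idling and by randomizing the order of service. Since idling costs delay, the underlying question is: *What is the least leakage that any scheduler can achieve with a given mean delay?*

We keep the job model and leakage metric of [1] and allow $N$ Bernoulli users with a common known rate. Our contributions are as follows.

- For fixed load $\rho$ and $\ln N\ll\Delta\ll N$, we find the exact exponent $\mathcal E(\rho)$ at which the optimal leakage decays with the delay $\Delta$. The converse covers every causal scheduler. The matching scheduler withstands $o(\Delta/\ln N)$ colluding adaptive attackers.
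- We show that randomization is essential. At fixed load, a deterministic scheduler with delay $o(N)$ leaks $\Omega(1/N)$. A randomized scheduler with delay $\ln^2N$ can leak less than any power of $1/N$.
- For every $N$ and $\rho<1$, we prove that no scheduler with zero leakage rate has smaller mean delay than TDMA.
- We treat the low-rate region emphasized in [1], with $N$ fixed and one attacker. Below the TDMA delay, and away from integer values of $2\Delta$, each additional half slot of delay gains one power of $\lambda$. For two users and $0<\Delta<1/2$, the optimal leakage is asymptotic to $\frac{\lambda^2}{2}\ln\frac1{4\Delta(1-\Delta)}$.

## II. Related Work

Work-conserving policies were studied in [1] and [2]. The closest work on idling policies is that of Kadloor, Kiyavash and Venkitasubramaniam [3] and of Gong, Kiyavash and Venkitasubramaniam [4]. Both analyze accumulate-and-serve, and [3] also proposes proportional TDMA. Their privacy guarantees concern two users, and the loss of privacy they bound decays inversely with the batching or adaptation period, up to a logarithm. Their policies do not need to know the rates, whereas ours do. Neither paper gives a converse for schedulers with a prescribed delay.

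Angel, Kannan and Ratliff [5] introduced private resource allocators. We use their idea of hiding competitors by allocating at random among a fixed, padded number of places. Beams, Kannan and Angel [6] isolate those clients who ask for privacy. Other defenses hold a finished response until a chosen release time [7], [8]. That option does not exist in the model of [1], where a job departs when it is served, as a packet does on a link.

Our converse relates privacy to bufferless multiplexing of separately smoothed flows, an architecture studied for quality of service by Reisslein, Ross and Rajagopal [9]. Our construction uses random polynomials to obtain limited independence [10]. It is known that such independence is compatible with sums that always stay near their mean [11], and we prove the simple version that we need.

## III. Problem Formulation

Logarithms are natural. We write $h(\cdot)$ for binary entropy, $d(\cdot\|\cdot)$ for binary relative entropy, and $(x)_+=\max\{x,0\}$.

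### A. System Model

There are $N\ge2$ users. In slot $t=1,2,\dots$, user $i$ sends $\delta_{i,t}\in\{0,1\}$ jobs. The arrivals of regular users are independent $\mathrm{Bernoulli}(\lambda)$ variables, and $\rho=N\lambda\in(0,1)$. The system starts empty. In each slot the scheduler sees the new arrivals and serves at most one of the jobs present, which then departs.

A scheduler is any causal rule. It may idle, remember the whole past and use private randomness. The rule is public and may depend on $N$, $\lambda$ and the number $c$ below.

An attacker controls a nonempty set $C$ of at most $c\le N-1$ users, and the scheduler does not know this set. He chooses their arrivals adaptively, using his own coins and past observations. His view $V_C^n$ consists of the arrival and service slots of their jobs up to slot $n$.

We do not restrict the attacker's rate. As under TDMA, a user who sends too much may destabilize his own queue. Our converses use a single attacker who sends jobs like a regular user, so they also hold under the rate restriction of [1].

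### B. Information Leakage and Delay Metrics

**Definition 1.** The leakage of a scheduler is
$$\mathcal L_c=\sup_{C,\ \text{strategy}}\ \limsup_{n\to\infty}\frac1n\,I\big((\delta_{i,t})_{i\notin C,\,t\le n};V_C^n\big).$$

**Definition 2.** Let all users be regular, and let $q(t)$ be the number of jobs left after slot $t$. The delay of a scheduler is its mean waiting time, expressed through Little's law:
$$\mathcal D=\limsup_{n\to\infty}\frac1{\rho n}\sum_{t=1}^n\mathbb E\,q(t).$$

**Definition 3.** $\mathcal L_c^*(\Delta)$ is the infimum of $\mathcal L_c$ over schedulers with $\mathcal D\le\Delta$. Likewise, $\mathcal L^{\det}(\Delta)$ is the infimum of $\mathcal L_1$ over deterministic schedulers with $\mathcal D\le\Delta$.

The function $\mathcal L_c^*(\Delta)$ is nondecreasing in $c$ and nonincreasing in $\Delta$.

## IV. Information Leakage in Schedulers with a Delay Constraint

All our converses start from one observation. If leakage is small, the probability that a user is served in a slot is nearly a function of his own arrivals. These functions are independent across users, but the true service probabilities sum to at most one. Leakage therefore occurs whenever the sum of these functions noticeably exceeds one.

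With many users, a linearly growing surge of arrivals forces this event under every scheduler. The probability of the surge gives the exponent. The logarithm of its profile gives the waiting-time distribution of a scheduler that attains it.

### A. A Bound for All Schedulers

Let $X=(X_1,\dots,X_N)$, where the $X_i\in\{0,1\}^T$ have independent $\mathrm{Bernoulli}(\lambda)$ entries. Write $X_{-i}$ for $X$ without $X_i$.

A *window schedule* serves the jobs of $X$ in slots $1,\dots,T$, at most one per slot and none before its arrival. It may leave jobs unserved. Let $q'(t)$ be its backlog after slot $t$, and let $U_i$ record the service slots of user $i$'s jobs.

**Lemma 4.1.** *Suppose a scheduler has $\mathcal D\le\Delta$ and $\mathcal L_1=L$. For every $T$ there is a random window schedule with*
$$\sum_{t=1}^T\mathbb E\,q'(t)\le\rho T\Delta,\qquad I(X_{-i};U_i\mid X_i)\le TL\quad\text{for all }i.\tag{1}$$
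*If the scheduler is deterministic, the window schedule can be taken to be a function of $X$ and a finite-valued variable $Z$ independent of $X$, with $H(U_i\mid X_i,Z)\le TL$ for all $i$.*

*Proof.* Let all users be regular, and cut the first $mT$ slots into $m$ windows. Let $X^{(k)}$ be the arrivals in window $k$, and let $U^{(k)}$ record the service of these jobs within that window. Let $Z_k$ be all earlier arrivals.

Condition on the arrivals of user $i$ and apply the chain rule. By causality, his later arrivals can be dropped from each term, so
$$I\big(\delta_{-i}^{mT};V_{\{i\}}^{mT}\big)\ge\sum_{k=1}^mI\big(X^{(k)}_{-i};U_i^{(k)}\mid X_i^{(k)},Z_k\big).$$
Choose $k$ uniformly, and put $Z=(k,Z_k)$ and $(X,U)=(X^{(k)},U^{(k)})$. Since $Z$ is independent of $X$,
$$I(X_{-i};U_i\mid X_i)\le I(X_{-i};U_i\mid X_i,Z)\le TL+o(1)$$
as $m\to\infty$. The first bound in (1) also holds up to $o(1)$, because $q'$ counts only some of the waiting jobs. The pair $(X,U)$ takes finitely many values, so a limit point of its laws satisfies (1).

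For a deterministic scheduler, the middle term above equals $H(U_i\mid X_i,Z)$. Before taking the limit, replace $Z$ by the map $X\mapsto U$ that it induces. There are finitely many such maps, and the entropy is unchanged. ∎

For this window schedule, define
$$y_{i,t}(a)=\mathbb P(i\text{ is served in slot }t\mid X_i=a),\qquad Y_t=\sum_{i=1}^Ny_{i,t}(X_i).$$
Let $p_{i,t}$ be the same probability conditioned on all of $X$. Then $\sum_ip_{i,t}\le1$, and Pinsker's inequality gives $\mathbb E(p_{i,t}-y_{i,t}(X_i))^2\le TL/2$. By Cauchy–Schwarz,
$$\mathbb E\,(Y_t-1)_+^2\le N^2TL.\tag{2}$$

Call a job *lone* if it is its owner's only job in the window. Thus $X_i=e_s$, the pattern with one arrival in slot $s$. Choose $i$ and $s$ uniformly and condition on $X_i=e_s$. Let $W$ be the wait of this job, with $W=\infty$ if it is unserved. The job contributes $\min\{W,T-s+1\}$ to $\sum_tq'(t)$, so (1) gives
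$$\mathbb E\min\{W,T-s+1\}\le(1-\lambda)^{1-T}\Delta.\tag{3}$$
In particular, $\mathbb P(W=\infty)\le u/T+(1-\lambda)^{1-T}\Delta/u$ for every $u>0$. Hence, if $\rho$ is fixed, $\Delta=o(N)$ and $T=\lceil\sqrt{N(\Delta+1)}\rceil$, then
$$\lambda T\to0,\qquad\mathbb P(W=\infty)\to0,\qquad\mathbb E[W;W<\infty]\le(1+o(1))\Delta.\tag{4}$$

### B. Randomized Schedulers

Put $\varphi(x)=x\ln(x/\rho)-x+\rho$. Let $z>1$ solve
$$\int_\rho^z(x-1)\ln\frac x\rho\,dx=0.\tag{5}$$
The solution exists and is unique, since the integral is negative at $z=1$ and then increases without bound. Define
$$\mathcal E(\rho)=\varphi(z)=z\ln\frac z\rho-z+\rho.$$

**Theorem 4.2.** *Fix $\rho\in(0,1)$ and let $N\to\infty$. If $c\ge1$ and $\Delta$ satisfy $c\ln N=o(\Delta)$ and $\Delta=o(N)$, then*
$$\mathcal L_c^*(\Delta)=\exp\big(-(\mathcal E(\rho)+o(1))\,\Delta\big).$$

*Proof.* For $r\ge0$, define
$$\sigma(r)=\max\{\rho,\ z-(z-1)r\},\qquad\theta=\int_0^\infty\ln\frac{\sigma(r)}\rho\,dr,\qquad\mu(r)=\frac1\theta\ln\frac{\sigma(r)}\rho.$$
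Then $\mu$ is a probability density on $[0,r_0]$, where $r_0=(z-\rho)/(z-1)$. It satisfies
$$\int r\mu(r)\,dr=1,\qquad\mathcal E(\rho)=\int\varphi(\sigma(r))\,dr=\theta-\int(\sigma(r)-\rho)\,dr.\tag{6}$$
To see this, note that (5) says $\int(\sigma-1)\mu=0$, and that $\sigma(r)-1=(z-1)(1-r)$ on $[0,r_0]$. This gives the first identity. Integrating (5) by parts gives $(z-1)\varphi(z)=\int_\rho^z\varphi$, which is the second. The third follows from $\varphi(\sigma)=\theta\sigma\mu-(\sigma-\rho)$ and $\int\sigma\mu=1$.

*Converse.* It suffices to take $c=1$. Consider any scheduler with $\mathcal D\le\Delta$ and leakage $L$, and choose $T$ as in (4). Fix $\gamma>0$ and put $\Delta'=(1+\gamma)\Delta$.

For each $t\le T$, define a law $Q_t$ for $X$ with independent entries. Each user sends a job with probability $\sigma((t-s)/\Delta')/N$ in slot $s\le t$, and with probability $\lambda$ in later slots. We keep the functions $y_{i,t}$ fixed. Counting only lone jobs gives
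$$\mathbb E_{Q_t}Y_t\ge\Big(1-\frac zN\Big)^T\frac1N\sum_i\sum_{s\le t}\sigma\Big(\frac{t-s}{\Delta'}\Big)y_{i,t}(e_s).$$
Average over $t$, and use $\sigma(r)\ge z-(z-1)r$ together with (4):
$$\frac1T\sum_t\mathbb E_{Q_t}Y_t\ge(1-o(1))\,\mathbb E\big[\sigma(W/\Delta');W<\infty\big]\ge z-\frac{z-1}{1+\gamma}-o(1).$$
The limit on the right exceeds one. So there is a constant $\eta>0$ such that, for large $N$, some $t$ has $\mathbb E_{Q_t}Y_t\ge1+2\eta$.

Under $Q_t$, the variable $Y_t$ is a sum of independent $[0,1]$-valued terms, so its variance is at most its mean. Cantelli's inequality gives
$$Q_t(Y_t>1+\eta)\ge\eta^2/(1+\eta)^2.$$

Now let $\Lambda=\ln(dQ_t/d\mathbb P)$. Uniformly for $x\in[\rho,z]$, we have $N\,d(x/N\,\|\,\rho/N)=\varphi(x)+O(1/N)$. Hence (6) gives $\mathbb E_{Q_t}\Lambda\le\mathcal E(\rho)\Delta'+O(1)$. Moreover, $\Lambda$ is a sum of $O(N\Delta)$ independent terms of variance $O(1/N)$. By Chebyshev's inequality, $\Lambda\le(\mathcal E(\rho)+\gamma)\Delta'$ with $Q_t$-probability tending to one. For large $N$, therefore,
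$$\mathbb P(Y_t>1+\eta)\ge\frac{\eta^2}{2(1+\eta)^2}\,e^{-(\mathcal E(\rho)+\gamma)\Delta'}.$$
Substituting in (2) gives
$$\ln(1/L)\le(\mathcal E(\rho)+\gamma)(1+\gamma)\Delta+O(\ln N),$$
uniformly over schedulers. Since $\gamma$ is arbitrary, the converse follows.

*Achievability.* Fix a large integer $K$. Cut time into blocks of $b$ slots, where $b$ is the largest multiple of $K$ not exceeding $\Delta/(K+3)$. Put $R=\lceil Kr_0\rceil$ and take a prime $\ell\in[2N,4N]$. Choose $\psi:\mathbb F_\ell\to\{1,\dots,R\}$ so that $\mu_r=|\psi^{-1}(r)|/\ell$ is within $1/\ell$ of $\int_{(r-1)/K}^{r/K}\mu$ for each $r$. Let
$$\kappa=\sqrt{\ln(R\ell^{2c})/b}=o(1).$$
Appendix A shows that for each $n\le2N$ there is a vector $v^{(n)}\in\mathbb F_\ell^n$ such that
$$\big|\{j\le n:\psi(v^{(n)}_j+f(j))=r\}\big|\le(\mu_r+\kappa)n+\kappa b\tag{7}$$
for every $r$ and *every* polynomial $f$ over $\mathbb F_\ell$ of degree less than $2c$. The scheduler works as follows.

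1. Every $K$th slot is reserved. The reserved slots go to the users in cyclic order, and each serves its owner's first-in-first-out *private queue*. The other slots are *shared*.
2. The first two jobs that a user sends in a block are *admitted*. Any further jobs join his private queue.
3. At the end of block $m$, number its $n_m$ admitted jobs and draw a fresh uniform polynomial $f$ of degree less than $2c$. Job $j$ gets the *lag* $r=\psi(v_j^{(n_m)}+f(j))$ and is due in block $m+r$.
4. With $n_m=0$ for $m\le0$, block $m$ is *flagged* if
$$\sum_{r=1}^R(\mu_r+\kappa)n_{m-r}+R\kappa b>b(1-1/K).\tag{8}$$
In that case the jobs due in it move to their owners' private queues. Otherwise they fit into its shared slots by (7), and are placed there by a fresh uniformly random injection.

Appendix A proves that, for large $N$, this scheduler has $\mathcal D\le\Delta$ and
$$\ln\frac1{\mathcal L_c}\ge\frac K{K+3}\Big(\mathcal E(\rho)-\frac\theta K-o(1)\Big)\Delta.\tag{9}$$
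Letting $K\to\infty$ completes the proof. ∎

For example, $\mathcal E(0.2)\approx1.74$ and $\mathcal E(0.5)\approx0.42$. Expanding (5) gives $\mathcal E(\rho)\sim2\ln(1/\rho)$ as $\rho\to0$, and $\mathcal E(\rho)\sim\frac98(1-\rho)^2$ as $\rho\to1$.

The decay remains exponential even when all users but one collude.

**Proposition 4.3.** *Fix $\rho$ and let $N\to\infty$. If $\ln N=o(\Delta)$ and $\Delta=o(N)$, then*
$$\mathcal L^*_{N-1}(\Delta)\le\exp\big(-(\varphi(1)-o(1))\Delta\big),\qquad\text{where }\varphi(1)=\ln(1/\rho)-1+\rho>0.$$

*Proof.* See Appendix B. ∎

### C. Deterministic Schedulers

We next show that idling alone does not give these results.

**Theorem 4.4.** *(a) If $\rho$ is fixed, $N\to\infty$ and $\Delta=o(N)$, then*
$$\mathcal L^{\det}(\Delta)\ge\frac{e^{-\rho}-1+\rho-o(1)}N.$$
*(b) If $N$ and $\Delta<(N-1)/2$ are fixed and $\lambda\to0$, then $\mathcal L^{\det}(\Delta)=\Omega(\lambda^2\ln(1/\lambda))$.*

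*Proof.* (a) Use Lemma 4.1 with $T$ as in (4). Let $\hat U_i$ be a most likely value of $U_i$ given $(X_i,Z)$. The entropy of a distribution is at least one minus its largest mass, so $\mathbb P(U_i\ne\hat U_i)\le TL$.

Say that user $i$ *claims* slot $t$ if he has a lone job and $\hat U_i$ serves it in slot $t$. Given $Z$, different users claim independently. Their claim probabilities satisfy $\pi_{i,t}\le\lambda T$ and $\sum_{i,t}\pi_{i,t}\le\rho T$. By the bound $1-\pi_{i,t}\ge e^{-\pi_{i,t}/(1-\lambda T)}$ and Jensen's inequality, the expected number of claimed slots is at most $T(1-e^{-\rho}+o(1))$.

By (4), the expected number of served lone jobs is $(1-o(1))\rho T$. Each of them occupies a claimed slot or belongs to a user with $U_i\ne\hat U_i$. Hence $\rho\le1-e^{-\rho}+NL+o(1)$.

(b) Fix a large $T$. Given $Z$, let $t_i(s)$ be the service slot when the only job in the window is that of user $i$ in slot $s$, with $t_i(s)=\infty$ if it is unserved. By (1), the average of $\min\{t_i(s)-s,T-s+1\}$ over $i$, $s$ and $Z$ is at most $(1-\lambda)^{-NT}\Delta$.

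Call an equality $t_i(s)=t_j(s')<\infty$ with $i\ne j$ a *clash*. For a value of $Z$ with no clash, the average over $i$ and $s$ is at least $(1-N/T)(N-1)/2$. So a clash exists with probability bounded away from zero as $\lambda\to0$.

When exactly the two clashing jobs arrive, one of them, say that of user $i$, loses its slot. Given $Z$ and $X_i=e_s$, this job therefore misses slot $t_i(s)$ with probability between $\lambda(1-\lambda)^{NT}$ and $NT\lambda$. The conditional entropy of $U_i$ is then at least $(1-o(1))\lambda\ln(1/\lambda)$. Since $\mathbb P(X_i=e_s)\sim\lambda$, summing over users gives $NTL=\Omega(\lambda^2\ln(1/\lambda))$. ∎

The attacker in (a) sends only $\rho/N$ jobs per slot, so he gains at least a constant amount of information per job.

### D. TDMA and Perfect Privacy

Let $\Delta_{\rm TDMA}=\frac{N-1}{2(1-\rho)}$.

**Theorem 4.5.** *For all $N\ge2$, $\rho\in(0,1)$ and $1\le c<N$, we have $\mathcal L_c^*(\Delta)=0$ if and only if $\Delta\ge\Delta_{\rm TDMA}$. Moreover, there is $a_\rho>0$, depending only on $\rho$, such that*
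$$\mathcal L_1^*(\Delta_{\rm TDMA}-gN)\ge(a_\rho g^2)^{5N}\qquad\text{for }0<g\le1.\tag{10}$$

*Proof.* For nonnegative integers $w,G$ and $w'=(w+G-1)_+$, we have
$$w'(w'+1)-w(w+1)=G(G-1)-2w(1-G).\tag{11}$$
Feed one user's arrivals $a_t$ to the fluid queue $w_t=(w_{t-1}+a_t-1/N)_+$, with $w_0=0$. Applying (11) to $Nw_t$ in steady state gives $\mathbb Ew_\infty=\rho\Delta_{\rm TDMA}/N$.

Under TDMA, the same arrivals leave a user of phase $j\in\{0,\dots,N-1\}$ with backlog $\lfloor w_t+\frac{t+j}N\rfloor-\lfloor\frac{t+j}N\rfloor$. These values sum over $j$ to $Nw_t$. So TDMA has delay $\Delta_{\rm TDMA}$, and it leaks nothing. It remains to prove (10).

Let $S_j=\sum_{t\le j}(a_t-1/N)$. The Kac–Spitzer formula [12] states that $\mathbb Ew_t=\sum_{j=1}^t\mathbb E(S_j)_+/j$. With $\alpha=\ln(1/\rho)$, we have $\mathbb E(S_j)_+\le\alpha^{-1}\mathbb Ee^{\alpha S_j}\le\alpha^{-1}e^{-j\varphi(1)/N}$. Therefore
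$$\sum_{t\ge1}(\mathbb Ew_\infty-\mathbb Ew_t)\le\sum_{j\ge1}\mathbb E(S_j)_+\le AN,\qquad A=\frac1{\alpha\varphi(1)}.\tag{12}$$

Take a scheduler with delay at most $\Delta=\Delta_{\rm TDMA}-gN$ and leakage $L$. Put $\tau=\lceil3A/(\rho g)\rceil$, $T=\tau N$ and $\eta=\rho g/(9\tau)$. Suppose that $N\sqrt{TL}\le\eta^{N+1}$.

Let $\bar y_t(a)=\frac1N\sum_iy_{i,t}(a)$. If $\zeta\le1/\eta$ is a probability density with respect to the law of $X_1$, then (2) gives
$$\mathbb E[\zeta\,N\bar y_t]=\mathbb E\Big[Y_t\prod_i\zeta(X_i)\Big]\le1+\eta^{-N}\mathbb E(Y_t-1)_+\le1+\eta.$$
The event $B=\{N\bar y_t>1+\eta\}$ has probability less than $\eta$, since otherwise $\zeta=\mathbf 1_B/\mathbb P(B)$ would violate this bound. We may therefore take $\zeta$ equal to $1/\eta$ on $B$ and constant elsewhere. This gives $\mathbb E[N\bar y_t;B]\le2\eta$, and so $\mathbb E(N\bar y_t-1)_+\le3\eta$.

The quantity $\bar q_t=\sum_{s\le t}(a_s-\bar y_s(a))$ is nonnegative and has mean $\mathbb Eq'(t)/N$. Since $w_t=\max_{0\le s\le t}(S_t-S_s)$ and $\bar q_t\ge\bar q_t-\bar q_s$,
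$$\bar q_t\ge w_t-\sum_{s\le T}(\bar y_s-1/N)_+.$$
Take expectations, average over $t\le T$, and use (1) and (12):
$$\frac{\rho\Delta}N\ge\frac{\rho\Delta_{\rm TDMA}}N-\frac A\tau-3\eta\tau\ge\frac{\rho\Delta_{\rm TDMA}}N-\frac{2\rho g}3.$$
This contradicts the value of $\Delta$. Hence $L>\eta^{2N+2}/(\tau N^3)\ge\eta^{5N}$, where we used $\eta\le1/(9\tau)$. Finally, $\eta\ge a_\rho g^2$ with $a_\rho=\rho/(9(1+3A/\rho))$. ∎

**Corollary 4.6.** *Fix $\rho$ and $g\in(0,1]$, and let $N\to\infty$. If $\ln N=o(\Delta)$ and $\Delta\le\Delta_{\rm TDMA}-gN$, then $\ln(1/\mathcal L_c^*(\Delta))=\Theta(\Delta)$ for all $1\le c<N$.*

*Proof.* Pass to a subsequence on which $\Delta/N$ converges. If the limit is zero, use Theorem 4.2 with $c=1$ and Proposition 4.3. Otherwise, (10) bounds the logarithm by $O(N)$. If it were $o(N)$ along a further subsequence, we could choose a delay $\Delta'=o(N)$ much larger than both it and $\ln N$. Proposition 4.3 at $\Delta'$ would then contradict monotonicity in the delay. ∎

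### E. The Low-Rate Region

We finally keep the number of users fixed. This includes the two-user system of [1].

**Theorem 4.7.** *Fix $N$, an integer $1\le k<N$, and $\Delta\in(\frac{k-1}2,\frac k2)$. As $\lambda\to0$,*
$$\mathcal L_1^*(\Delta)=\Theta(\lambda^{k+1}).$$
*For $N=2$ and fixed $\Delta\in(0,\frac12)$,*
$$\lim_{\lambda\to0}\frac{\mathcal L_1^*(\Delta)}{\lambda^2}=\frac12\ln\frac1{4\Delta(1-\Delta)}.$$

*Proof.* We first prove the converses. Choose $\gamma\in(0,1)$ and $T>k$ with $(1-k/T)(1-\gamma)k/2>\Delta$. Let $m_{i,t}=\max_sy_{i,t}(e_s)$.

Suppose $\frac1N\sum_im_{i,t}\le\frac{1+\gamma}{k+1}$ for every $t$. Given $s$, each finite value of $W$ then has probability at most $\frac{1+\gamma}{k+1}$. For $s\le T-k+1$, it follows that
$$\mathbb E[\min\{W,T-s+1\}\mid s]\ge\sum_{r=1}^k\Big(1-\frac{r(1+\gamma)}{k+1}\Big)=\frac{(1-\gamma)k}2.$$
This contradicts (3) for small $\lambda$.

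So, for some $t$, the $k+1$ largest values of $m_{i,t}$ sum to more than $1+\gamma$. The corresponding users all have their maximizing patterns with probability $(1-o(1))\lambda^{k+1}$. On that event $Y_t>1+\gamma$, and (2) gives $L=\Omega(\lambda^{k+1})$.

For $N=2$, take $T=1$ and write $y_i=y_{i,1}(1)$. Let $p_i$ be the probability that user $i$ is served when both users send a job. Then $p_1+p_2\le1$, while (1) gives $y_1+y_2\ge2(1-\Delta)$. By (1) and joint convexity of relative entropy,
$$2L\ge\lambda^2\big(d(p_1\|y_1)+d(p_2\|y_2)\big)\ge2\lambda^2d(\tfrac12\,\|\,1-\Delta)=\lambda^2\ln\frac1{4\Delta(1-\Delta)}.$$
Achievability is proved in Appendix C. ∎

By Theorem 4.4(b), randomization improves on every deterministic scheduler by an unbounded factor in each of these cases.

## V. Conclusion

For many Bernoulli users at a fixed known load, and for $\ln N\ll\Delta\ll N$, we found the exact exponent of the privacy–delay tradeoff over all causal schedulers. Idling combined with randomization makes leakage negligible at delays far below that of TDMA. Deterministic schedulers need delay of order $N$ to do so, and zero leakage requires the full TDMA delay.

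We determined only the order of the exponent when $\Delta$ is proportional to $N$ or the coalition is larger than Theorem 4.2 allows. The exact constants in those cases remain open, as does the low-rate behavior at integer values of $2\Delta$.

## Appendix

### A. Proof of Achievability in Theorem 4.2

Here $K$ is fixed and large enough that $\theta/K<\mathcal E(\rho)$. Implied constants may depend on $K$ and $\rho$.

*Proof of (7).* Let $u=\ln(R\ell^{2c})$ and choose $v^{(n)}$ uniformly. For fixed $f$ and $r$, the count in (7) is $\mathrm{Binomial}(n,\mu_r)$. By Hoeffding's inequality, it exceeds $\mu_rn+\sqrt{nu}$ with probability at most $e^{-2u}$. There are $e^u$ pairs $(f,r)$, so some vector avoids all these events. Finally, $\sqrt{nu}=\kappa\sqrt{nb}\le\kappa(n+b)$.

*Probability of a flag.* Let $\bar n_m$ count the jobs sent by regular users in block $m$. These counts are independent and satisfy $\mathbb Ee^{s\bar n_m}\le\exp(\rho b(e^s-1))$ for $s\ge0$. Under any attack, $n_m\le\bar n_m+2c$.

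Call block $m$ *bad* if (8) holds with $\bar n_{m-r}+2c$ in place of $n_{m-r}$. Every flagged block is bad. Since $c=o(b)$ and $\kappa=o(1)$, the Chernoff bound with parameter $K\theta$ gives
$$\ln\mathbb P(\text{bad})\le-K\theta b\Big(1-\frac1K-o(1)\Big)+\rho b\sum_{r=1}^R\big(e^{K\theta(\mu_r+\kappa)}-1\big).$$
Up to $o(1)$, the number $K\theta(\mu_r+\kappa)$ is the average of $\ln(\sigma/\rho)$ over $[(r-1)/K,r/K]$. By Jensen's inequality, the last term is at most $Kb\big(\int(\sigma-\rho)+o(1)\big)$. Using (6), we get
$$\mathbb P(\text{bad})\le p,\qquad p=\exp\big(-Kb(\mathcal E(\rho)-\theta/K-o(1))\big).$$

*Leakage.* Give the attacker his coins and then, for each block in order:

- its flag;
- if it is unflagged, the slots of his jobs that are due in it;
- the lags of his jobs admitted in it.

This transcript determines his view. Condition on all regular arrivals and on the earlier part of the transcript. His slots form a uniform injection into the shared slots. His lags are independent with law $(\mu_r)$, because he has at most $2c$ admitted jobs and any $2c$ values of $f$ are independent and uniform.

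Neither conditional law depends on the regular arrivals. In the chain rule for mutual information, only the flags therefore contribute, each at most $h(p)$. Thus $\mathcal L_c\le h(p)$, which gives (9).

*Delay.* An admitted job with lag $r$ waits at most $(r+1)b$ slots before it is served or moved. By (6), $\sum_rr\mu_r\le K+1+o(1)$. This stage contributes at most $(K+2+o(1))b$ to $\mathcal D$.

For the private queues, fix a user and cut time into periods ending at his reserved slots. All periods after the first have $KN$ slots. Let $G_j'$ count his non-admitted jobs in period $j$. Let $G_j''$ be $2R$ times the number of bad blocks that start in it. At most $G_j=G_j'+G_j''$ jobs enter his private queue in that period. For large $N$, $G_j$ depends only on arrivals in periods $j-1$ and $j$.

A non-admitted job is the last of three arrivals of this user in one block. At most $KNb^2$ triples of slots are relevant, and each is occupied with probability $\lambda^3$. Given one such triple, the user sends on average at most $3+K\rho$ jobs in the period. Therefore
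$$\mathbb E(G_j')^2\le KNb^2\lambda^3(3+K\rho),\qquad\mathbb E(G_j'')^2\le(2RKN)^2p.$$
Since $p$ is smaller than every power of $1/N$, we have $\mathbb EG_j\le\mathbb EG_j^2\le\epsilon$ with $\epsilon=O(\Delta^2/N^2)$.

Restrict the reserved slot of period $j$ to jobs from periods of the same parity. This can only increase the backlog. The backlog of each parity is then dominated by $w_j=(w_{j-2}+G_j-1)_+$, where $G_j$ is independent of $w_{j-2}$. Summing the expectation of (11) shows that the long-run average of $\mathbb Ew_j$ is at most $\epsilon/(2(1-\epsilon))$.

During period $j$, the private backlog is at most $w_{j-2}+w_{j-1}+G_j$. All private queues together thus contribute $O(N\epsilon)=O(\Delta^2/N)=o(\Delta)$ to the delay. Since $(K+3)b\le\Delta$, we obtain $\mathcal D\le\Delta$ for large $N$. ∎

### B. Proof of Proposition 4.3

Fix $K$ with $x=1-1/K>\rho$. Use the scheduler of Theorem 4.2 with these changes:

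- The block length $b$ is the largest multiple of $K$ not exceeding $x\Delta$.
- Every lag is one, and block $m$ is flagged when $n_{m-1}>xb$.
- Put $p=e^{-b\varphi(x)}$. If the first $m$ blocks ever contain more than $2pm+N$ flags, switch permanently to TDMA and raise no more flags.

As in Appendix A, only the flags carry information, now for a coalition of any size. At most $2pm+N+1$ of the first $m$ flags are raised. Their joint entropy is therefore at most $m\,h(2p+o(1))$ as $m\to\infty$, and $\mathcal L_{N-1}\le h(2p)$.

When all users are regular, the flags before switching agree with independent indicators, each of probability at most $p$ by the Chernoff bound. Without switching, the wait for the end of the arrival block and the wait within the next block together contribute at most $b$ to the delay. The private queues contribute $o(\Delta)$, as before.

Apply Markov's inequality to $2$ raised to the number of flags. It shows that the switch occurs at block $m$ with probability at most $2^{-N}(e/4)^{pm}$. After such a switch, the mean backlog is at most $Nmb+\rho\Delta_{\rm TDMA}$. The total contribution over $m$ is $o(1)$, since $1/p=e^{o(N)}$. Hence $\mathcal D\le\Delta$ for large $N$. Letting $K\to\infty$ proves the claim. ∎

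### C. Proof of Achievability in Theorem 4.7

*General $N$.* Use frames of $F$ slots, where $F$ is a large constant. The first $N$ slots of each frame are reserved, one per user. The rest are colored $1,\dots,k$ cyclically.

A user's first job in a frame makes a *request*, provided that he has sent at most $2\lambda t$ jobs up to its arrival slot $t$. Simultaneous requests are handled in order of user index. A request is refused with probability $\beta=F^{-2}$. Otherwise it receives a uniformly random color not yet taken in that frame, or is refused if none remains. Each user is served first-in-first-out in his reserved slots and in the remaining slots of his color in that frame.

The attacker's view is determined by his coins and the outcomes of his requests. Whether and when he requests in a frame is independent of the regular arrivals in that frame.

Let $\nu$ give mass $\beta$ to refusal and $(1-\beta)/k$ to each color. Given the regular arrivals, his coins and his earlier outcomes, his next outcome has law $\nu$ unless at least $k$ regular users send jobs in the frame. That event has probability at most $(NF\lambda)^k$. On it, the relative entropy from $\nu$ is at most $\ln(1/\min\nu)$.

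By the chain rule, the mutual information is at most the expected sum of these relative entropies. There are at most $2\lambda n$ requests in $n$ slots, so
$$\mathcal L_1\le2\lambda(NF\lambda)^k\ln(1/\min\nu)=O(\lambda^{k+1}).$$

For the delay, a job with $J$ jobs of its own user ahead of it waits at most $(J+1)F$ slots. Applying (11) to the reserved slots alone shows that $J$ has long-run mean $O(\lambda)$. Jobs that find $J>0$, or that share their frame with another arrival, thus contribute $O(\lambda)$. The cap on requests contributes nothing in the limit, by the law of large numbers.

Any other job waits at most $F$ slots if refused. If accepted, its wait is uniform on $\{0,\dots,k-1\}$, unless it arrives in the first $N$ or last $k$ slots. In that case it waits at most $N+k$. Hence, for large $F$ and small $\lambda$,
$$\mathcal D\le\frac{k-1}2+\frac{(N+k)^2+1}F+O(\lambda)\le\Delta.$$

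*The constant for $N=2$.* Keep the frames and reserved slots, and fix $\beta\in(0,\Delta)$ and $\gamma>0$. A user's first job in a frame, if it arrives in slot $s'<F$ of that frame, makes a request at position $s=\max\{s',3\}$. Put $\lambda_3=3\lambda$, and $\lambda_s=\lambda$ for $s>3$. In frame $m$, the request is ignored if accepting it would give that user more than $(1+\gamma)\lambda_sm$ accepted requests at position $s$.

An accepted request at position $s$ receives slot $s+\xi$, where $\xi\in\{0,1\}$ is chosen as follows.

- If both users have accepted requests at position $s$, they get $0$ and $1$ in uniformly random order.
- If the other user had an accepted request at position $s-1$, his value of $\xi$ is copied.
- Otherwise, $\xi$ is a fresh $\mathrm{Bernoulli}(\beta)$ variable.

No slot is assigned twice. Given the regular arrivals and his own past, the attacker's $\xi$ is $\mathrm{Bernoulli}(\beta)$ except in the first case, where it is $\mathrm{Bernoulli}(1/2)$. Given his request, that case has probability at most $\lambda_s$. The preceding arguments now give
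$$\mathcal L_1\le\frac{1+\gamma}F\sum_{s=3}^{F-1}\lambda_s^2\,d(\tfrac12\|\beta)=(1+\gamma)\Big(1+\frac5F\Big)\lambda^2d(\tfrac12\|\beta),\qquad\mathcal D\le\beta+\frac9F+O(\lambda).$$
Take $F>9/(\Delta-\beta)$ and let $\lambda\to0$. Then let $F\to\infty$, $\gamma\to0$ and $\beta\to\Delta$. Since $d(\frac12\|\Delta)=\frac12\ln\frac1{4\Delta(1-\Delta)}$, the result follows. ∎
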